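# How Soon Is Too Soon: The Earliest Time a Survival Trial Can Stop for Latent Harm

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment may speed recovery for most participants while delaying it for a group that the covariates identify only imperfectly. We determine how early a trial can detect this. The setting is a proportional hazards model for the time to a beneficial event, with a common unknown baseline, finitely many covariate values, and any number of latent groups. With $N$ participants and initial control hazard $\lambda>0$, the earliest possible stopping time is $(\pi b^2/4+o(1))/(\lambda\log N)$. Here $b$ is the largest radius on which the cosine transforms of the treatment effects, given the covariates, are positive definite. The lower bound holds for each fixed population, even for tests that know it in advance. One tuning-free test, valid in finite samples under continuous monitoring, attains the bound for all of them. If, at some covariate value, a share $q$ of participants has hazard ratio at most $1-\Delta$, the worst-case value of $\pi b^2/4$ is $\pi\operatorname{artanh}^2(\sqrt{1-q})/\Delta$. A fixed population has $b>0$ only if its hazard ratios are unbounded. The worst case, however, is already reached with $O(\log N)$ groups and hazard ratios of size $O(\log^2N)$.

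## 1 Introduction

Trials are monitored so that a harmful treatment can be withdrawn quickly. Adam et al. [1] observed that tests on pooled data can miss harm to a minority. Their method, CLASH, learns from covariates who is likely to be harmed and reweights a standard test accordingly. Their null hypothesis concerns *unobserved* groups, and their method handles time-to-event outcomes. This paper studies what happens when these two features meet.

Consider a trial that measures time to remission. A biomarker picks out patients of whom 90% remit more slowly on treatment, while the other 10% remit much faster. The fast responders can account for most early remissions, so that even the biomarker-positive patients appear to benefit. Waiting will reveal the harm. Can the investigator recruit more patients instead of waiting?

We find the exact exchange rate, to first order, in a proportional hazards model that generalizes the event-time model of [1]. Each population has a *masking radius* $b$. No valid test can detect harm before time $\pi b^2/(4\lambda\log N)$, and a simple test detects it just afterwards. Thus, when $b>0$, halving the stopping time requires squaring the sample size. The radius is positive in the worst case whenever the biomarker makes any errors. It is also positive when a sufficiently small minority is harmed and the benefits have a log-normal tail. The result shows both how far the approach of [1] can be improved and where improvement ends. Tests that only compare the arms within covariate cells can be forced to wait a fixed time, whatever $N$ is. Using the latent structure reduces this wait to order $1/\log N$, and in general no further.

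Earlier work on heterogeneous stopping [1, 2] targets groups defined by covariates and does not bound the follow-up needed. Selection effects in mixed survival populations have long been known [3], as has the need for sufficient follow-up in cure models [4]. Liu [5] studies what the population survival law identifies about latent mechanisms. The closest mathematical work is that of Brown and Grabovsky [6]. They find the worst-case exponent $\frac2\pi\arcsin(1/x)$ for extrapolating a completely monotone function from $[0,1]$ to $x$, and they solve the local problem exactly at a single exponential. The same exponent enters our upper bound. Our lower bound needs more than a worst-case pair of functions: for *every* given mixture, it must produce a nearly indistinguishable positive mixture with restricted support. The pairing of convex duality with complex analysis follows Polyanskiy and Wu [7].

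The results are first-order asymptotics. They describe what interim data can reveal, and they are not a formula for planning a particular trial.

## 2 Background and Setup

### 2.1 Randomized Experiment

Participant $i\le N$ enters at a deterministic time $e_i$, where $0\le e_1\le\dots\le e_N$ and $e_i\le Ai/N$ for a fixed $A$. This covers simultaneous entry and uniform accrual. The vectors $(X_i,G_i,D_i,Y_i)$ are i.i.d. The covariate $X$ lies in a finite set $\mathcal X$ of *cells*, each of positive probability. The group $G$ is unobserved and may take infinitely many values. The treatment $D\in\{0,1\}$ is a fair coin, independent of $(X,G)$. The time $Y$ from entry to a beneficial event satisfies
$$\mathbb P(Y>y\mid X,G,D)=\exp\{-\theta(G)^D\Lambda(y)\}.$$
The baseline $\Lambda$ is unknown, continuous and nondecreasing, with $\Lambda(0)=0$. Group $g$ has hazard ratio $\theta(g)>0$ and is *harmed* if $\theta(g)<1$.

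Let $\mu_x$ be the law of the effect $s=\theta(G)-1$ given $X=x$. A *population* $P$ consists of the law of $X$, the baseline $\Lambda$, and the laws $\mu_x$ on $(-1,\infty)$. It is *regular* if $\Lambda(y)/y\to\lambda\in(0,\infty)$ as $y\downarrow0$. On the time scale $z=\Lambda(y)$, treated participants with effect law $\mu$ have survival function and density
$$S_\mu(z)=\int e^{-(1+s)z}\,d\mu(s),\qquad p_\mu(z)=\int(1+s)e^{-(1+s)z}\,d\mu(s).$$

### 2.2 Early Stopping for Harm

An effect law is *harmless* if it is carried by $[0,\infty)$, and *harmful* otherwise. A population is harmless if every $\mu_x$ is. This is the null hypothesis of no group harm in [1].

At calendar time $t$, we observe $X_i$, $D_i$, and $Y_i$ censored at $t-e_i$, for everyone who has entered. A *stopping test* is a time $\sigma\in[0,\infty]$ such that $\{\sigma<t\}$ is determined by these data and independent randomization. It has *level* $\alpha\in(0,1)$ if $Q(\sigma<\infty)\le\alpha$ for every harmless population $Q$.

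### 2.3 The Masking Radius

Define the cosine transform
$$\varphi_\mu(u)=\int\cos(u\sqrt s)\,d\mu(s).$$
A harmed group contributes the growing term $\cosh(u\sqrt{|s|})$. The *masking radius* measures how long a harmless law can imitate this transform:
$$b(\mu)=\sup\{\beta\ge0:\ \varphi_\mu=\varphi_\rho\text{ on }[0,\beta]\text{ for some harmless }\rho\},\qquad b(P)=\min_x b(\mu_x).$$
If $\mu$ is harmful, then $\varphi_\mu$ is unbounded, so $b(\mu)<\infty$.

The transforms of harmless laws are exactly the real characteristic functions. Krein's theorem [8] says that a continuous $\varphi$ on $[-\beta,\beta]$ with $\varphi(0)=1$ extends to a characteristic function if and only if all matrices $(\varphi(u_i-u_j))$ with $u_i\in[0,\beta]$ are positive semidefinite. Hence $b(\mu)$ is the radius on which $\varphi_\mu$ is positive definite.

## 3 The Earliest Stopping Time

We first explain why comparing the arms is not enough. We then describe a test that uses the latent structure, and show that its stopping time is optimal.

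### 3.1 Motivation

If a cell consisted only of harmed participants, a comparison of event counts would reveal the harm as soon as enough events had occurred. Mixed cells behave differently.

**Proposition 3.1 (Comparing the arms takes a fixed time).** *Suppose that $\mathbb E[\theta(G)\mid X=x]\in(1,\infty]$ for every $x$. Then there is $t_0>0$, independent of $N$, with the following property. Let $\sigma$ be a test that keeps level $\alpha$ under all survival laws whose observable hazard ratio is at least one in every cell at all times. Then $P(\sigma<t_0)\le\alpha$.*

The proof is in App. A.1. Before $t_0$, no within-cell contrast of hazards or survival curves indicates harm, however well it is estimated. An earlier signal must come from the *shape* of the treated survival curve, which may be impossible for any harmless mixture.

### 3.2 Method

The *band test* has two stages.

**Stage 1: Build confidence bands.** Let $e_{x,d,n}$ be the entry time of the $n$th participant in cell $x$ and arm $d$. Let $\hat S_{x,d,n}$ be the empirical survival function of the first $n$ such participants. At time $t$ it is known on $[0,t-e_{x,d,n}]$. Set
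$$r_n=\sqrt{\frac{\log(4|\mathcal X|\,n(n+1)/\alpha)}{2n}}.$$

**Stage 2: Look for a harmless explanation.** Write $S^Q_{x,d}$ for the survival curves of a population $Q$, and define
$$Z_t=\inf_{Q\text{ harmless}}\ \max_{x,d,n}\ \sup_{0\le y\le t-e_{x,d,n}}\frac{|\hat S_{x,d,n}(y)-S^Q_{x,d}(y)|}{r_n}.$$
Empty suprema are zero. The test stops at $\sigma^*=\inf\{t:Z_t>1\}$.

This is a classical minimum-distance construction, and its only input is $\alpha$. What is new is its optimality.

### 3.3 Properties

The first theorem, proved in App. A.2, gives the exact exponential rate at which a harmful curve separates from all harmless ones.

**Theorem 3.2 (Early survival curves hide harm at an exact rate).** *Let $\mu$ be harmful, with $b=b(\mu)$.*

*(i) If $0<K<\pi b^2/8$, then for all small $T$ there is a harmless $\rho$ with $\sup_{(0,T]}|p_\mu-p_\rho|\le e^{-K/T}$.*

*(ii) If $K>\pi b^2/8$, then for all small $T$ every harmless $\rho$ has $\sup_{[T^2,T]}|S_\mu-S_\rho|>e^{-K/T}$.*

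Part (i) is the main difficulty. The obvious candidate is the law $\rho$ in the definition of $b$, but that choice guarantees only the constant $b^2/4$. To gain the remaining factor $\pi/2$, we let $\rho$ depend on $T$ and obtain it by duality. The next two theorems, proved in Apps. A.3 and A.4, turn this rate into a stopping time.

**Theorem 3.3 (No test can stop earlier).** *Let $P$ be regular and harmful, and let $0<\gamma<\pi b(P)^2/4$. Every sequence of level-$\alpha$ tests satisfies*
$$\limsup_{N\to\infty}P\Big(\sigma_N<\frac{\gamma}{\lambda\log N}\Big)\le\alpha .$$

**Theorem 3.4 (The band test is valid and attains the bound).** *The band test has level $\alpha$ for every $N$. If $P$ is regular and harmful and $\gamma>\pi b(P)^2/4$, then*
$$P\Big(\sigma^*<\frac{\gamma}{\lambda\log N}\Big)\to1 .$$

The best achievable stopping probability therefore jumps from $\alpha$ to $1$ at a single constant. The tests in Thm. 3.3 may be designed for $P$. To first order, nothing is gained by knowing the baseline, the affected cell, or the effect sizes in advance.

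We next compute the worst case. Fix the law of $X$, a regular baseline, and $q,\Delta\in(0,1)$. Let $\mathcal P(q,\Delta)$ contain the populations with $\mu_x(s\le-\Delta)\ge q$ for some $x$. Put
$$\Gamma=\frac{\pi}{\Delta}\operatorname{artanh}^2\sqrt{1-q}.$$

**Theorem 3.5 (The worst case has a closed form).**

*(a) The maximum of $\pi b(P)^2/4$ over $\mathcal P(q,\Delta)$ is $\Gamma$.*

*(b) If $\gamma>\Gamma$, the convergence in Thm. 3.4 is uniform over $\mathcal P(q,\Delta)$.*

*(c) If $0<\gamma<\Gamma$, there are $P_N\in\mathcal P(q,\Delta)$, with $O(\log N)$ groups and hazard ratios $O(\log^2N)$, such that*
$$\limsup_{N\to\infty} P_N\big(\sigma_N<\gamma/(\lambda\log N)\big)\le\alpha$$
*for all level-$\alpha$ tests. This holds even if the level is required only for harmless populations obeying the same two bounds.*

The proof is in App. A.5. As $q\uparrow1$, we have $\Gamma\sim\pi(1-q)/\Delta$. Any fixed rate of misclassification thus leads to the logarithmic law in the worst case. For the biomarker of Sec. 1 and a harmful hazard ratio of $0.7$, the constant is $\Gamma\approx1.12$.

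## 4 Examples

**Log-normal benefits.** The extremal law in Thm. 3.5 is specially constructed. When the harmed minority is small, familiar laws are almost as hard.

**Proposition 4.1 (Log-normal benefits are nearly worst case).** *Let $\mu_0$ be a harmless law with density $w$ such that $\int_0^\infty|\log w(\xi^2)|\,(1+\xi^2)^{-1}d\xi<\infty$. Let $\mu=q\delta_{-\Delta}+(1-q)\mu_0$. As $q\to0$,*
$$b(\mu)=\frac{\log(1/q)+O(1)}{\sqrt\Delta},\qquad\text{and so}\qquad \frac{\pi b(\mu)^2}{4}\sim\Gamma .$$

The condition holds when $\theta$ is log-normal conditioned on $\theta\ge1$, since then $\log w(\xi^2)=O(\log^2(2+\xi))$. The proof is in App. A.6.

**A fixed number of groups.** A harmful $\mu$ with bounded support has $b(\mu)=0$. Indeed, $\varphi_\mu$ is then entire, and a characteristic function that agrees with an entire function near zero agrees with it everywhere. The band test therefore stops at time $o_P(1/\log N)$. A polynomial obstruction remains, as proved in App. A.7.

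**Proposition 4.2 (Two latent groups already delay stopping).** *Let $P$ be regular, with bounded hazard ratios and mean hazard ratio above one in each cell. If $t_N=o(N^{-1/5})$, all level-$\alpha$ tests satisfy $\limsup P(\sigma_N<t_N)\le\alpha$. For each $M\ge2$, some $P\in\mathcal P(q,\Delta)$ with $M$ groups has this property for all $t_N=o(N^{-1/(4M-3)})$.*

## 5 Discussion and Limitations

When harmed and benefited participants cannot be told apart, enrollment can be an exponentially poor substitute for follow-up. The masking radius gives the exact exponent, and one test attains it without knowing the population.

There are four limitations. First, the validity of the band test relies on proportional hazards within groups, a common baseline, and no drop-out. The lower bounds continue to hold under any larger null and under independent drop-out. Second, we treat harm that delays a good event. Harm that hastens a bad event leads to a different null. Third, when $b=0$ we do not determine the exact rate. Finally, we have not studied second-order terms or efficient computation of $Z_t$, and both would matter in practice.

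## Appendix A: Proofs

We use the Phragmén–Lindelöf and Paley–Wiener theorems, and the following standard facts about a half-plane [9].

- If $F\not\equiv0$ is bounded and analytic, then $\log|F|$ is Poisson integrable on the boundary. Inside, $\log|F|$ is at most this Poisson integral.
- An $H^2$ function has no larger $L^2$ norm on a line parallel to the boundary than on the boundary.
- An integrable weight with Poisson integrable logarithm equals $|O|^2$ for some zero-free $O\in H^2$.

### A.1 Proof of Prop. 3.1: Comparing the arms takes a fixed time

The observable hazard ratio in cell $x$ is $p_{\mu_x}(z)/S_{\mu_x}(z)$. It tends to $\mathbb E[\theta(G)\mid X=x]>1$ as $z\downarrow0$, so it exceeds one on some $(0,z_0]$ in all cells. Reset it to one after $z_0$. The test has level $\alpha$ under the resulting law. That law generates the same data as $P$ up to any time $t_0>0$ with $\Lambda(t_0)\le z_0$. ∎

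### A.2 Proof of Thm. 3.2: Early survival curves hide harm at an exact rate

#### Part (ii)

The first step below is the harmonic measure bound that corresponds to the exponent in [6]. The second is a classical uniqueness argument for Laplace transforms, used for example in [10].

**Lemma A.1.** *Let $T_k\downarrow0$ and $K>0$. Suppose that probability measures $\mu_k$ on $[-1,\infty)$ and $\rho_k$ on $[0,\infty)$ converge vaguely to sub-probability measures $\mu$ and $\rho$. If $|S_{\mu_k}-S_{\rho_k}|\le e^{-K/T_k}$ on $[T_k^2,T_k]$, then $\varphi_\mu=\varphi_\rho$ on $[0,\sqrt{8K/\pi}]$.*

*Proof.* The function $F_k=(S_{\mu_k}-S_{\rho_k})/2$ is analytic and bounded by one on $\operatorname{Re}z>0$. In the half-plane $\operatorname{Re}z>T_k^2$, slit along $(T_k^2,T_k]$, the harmonic measure of the slit is
$$\omega_k(z)=\frac2\pi\operatorname{Re}\arcsin\frac{T_k-T_k^2}{z-T_k^2}.$$
The two-constants theorem gives $\log|F_k|\le-(K/T_k)\,\omega_k$. Letting $k\to\infty$ at a fixed real $z>0$, we obtain
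$$|S_\mu(z)-S_\rho(z)|\le2e^{-c/z},\qquad c=2K/\pi.$$

Put $g(v)=v^{-1/2}(\varphi_\mu-\varphi_\rho)(2\sqrt v)$. The Gaussian integral $e^{-sz}=(\pi z)^{-1/2}\int_0^\infty e^{-u^2/(4z)}\cos(u\sqrt s)\,du$ shows that, for $w\ge1$,
$$\int_0^\infty e^{-wv}g(v)\,dv=\sqrt{\pi/w}\;e^{1/w}\,(S_\mu-S_\rho)(1/w)=O(e^{-cw}).$$
The integral over $v>c$ is also $O(e^{-cw})$. Hence the entire function $E(w)=\int_0^ce^{(c-v)w}g(v)\,dv$ is bounded on the positive axis. It has exponential type and is bounded on $\operatorname{Re}w\le0$. By Phragmén–Lindelöf in the two remaining quadrants, it is bounded, and hence constant. Since $E(w)\to0$ as $w\to-\infty$, we get $E\equiv0$. Thus $g=0$ on $(0,c]$. ∎

Suppose that (ii) fails along some $T_k\downarrow0$. Apply the lemma with $\mu_k=\mu$ and a vaguely convergent subsequence of the offending $\rho_k$. The limit has mass $\varphi_\rho(0)=\varphi_\mu(0)=1$, so it is a harmless law. Therefore $b^2\ge8K/\pi$, a contradiction.

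#### Part (i)

Choose constants with
$$2K/\pi<c_1<c<c'<b_1^2/4<b^2/4,\qquad \beta=2\sqrt{c'}<b_1.$$
Fix a harmless $\rho_*$ with $\varphi_{\rho_*}=\varphi_\mu$ on $[0,b_1]$, and put $\nu=\mu-\rho_*\neq0$.

Let $\mathcal B_\beta$ be the set of functions $H(s)=\int_{[0,\beta]}\cos(u\sqrt s)\,d\chi(u)$, where $\chi$ is a finite complex measure. These functions are entire, and $H(\xi^2)=O(e^{\beta|\operatorname{Im}\xi|})$. We have $\mathcal B_\beta\mathcal B_{\beta'}\subset\mathcal B_{\beta+\beta'}$, and $\nu$ annihilates $\mathcal B_{b_1}$. Write
$$\|H\|=\int|H|\,d(\mu+\rho_*),\qquad V(f)=\max\Big\{0,\ \sup_{s\ge0}\big(-f(s)\big),\ \int f\,d\mu\Big\}\quad\text{for real }f.$$
The functional $V$ is 1-Lipschitz for the supremum norm on $[-1,\infty)$. We write $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$.

A certificate of harm is a function that is nonnegative on $[0,\infty)$ and has negative $\mu$-integral. Step 1 shows that $\mathcal B_\beta$ contains nothing close to a certificate. Step 2 transfers this to exponential sums. Step 3 approximates early-time statistics by such sums, and Step 4 applies duality.

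**Step 1: Band-limited functions cannot certify harm.**

**Lemma A.2.** *The set $\{H\in\mathcal B_\beta:\|H\|\le1\}$ is locally uniformly bounded on $\mathbb C$. For each $\eta>0$ there is $C_\eta$ such that $|H(s)|\le C_\eta e^{\eta\sqrt s}\|H\|$ for all $s\ge0$ and $H\in\mathcal B_\beta$.*

*Proof.* Let $\|H\|\le1$. The identity
$$\frac{\cos(u\sqrt s)-\cos(u\sqrt\zeta)}{s-\zeta}=-\int_0^u\frac{\sin((u-v)\sqrt\zeta)}{\sqrt\zeta}\cos(v\sqrt s)\,dv$$
shows that $s\mapsto(H(s)-H(\zeta))/(s-\zeta)$ lies in $\mathcal B_\beta$. Integrating against $\nu$ gives, for $\zeta\notin[-1,\infty)$,
$$H(\zeta)\,m(\zeta)=\int\frac{H(s)}{s-\zeta}\,d\nu(s),\qquad m(\zeta)=\int\frac{d\nu(s)}{s-\zeta}.$$
If $\operatorname{Im}\xi\ge2$ and $s\ge-1$, then $|s-\xi^2|=|\xi-\sqrt s|\,|\xi+\sqrt s|\ge1$. So $|m(\xi^2)|\le2$ and $|H(\xi^2)m(\xi^2)|\le1$ on this half-plane.

Since $\nu\ne0$, we have $m\not\equiv0$. The nonnegative function $\Omega(v)=\log\big(2/|m((v+2i)^2)|\big)$ therefore satisfies $\int\Omega(v)(1+v^2)^{-1}dv<\infty$. It does not depend on $H$, and $\log|H((v+2i)^2)|\le\Omega(v)$.

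The function $e^{-i\beta(\xi-2i)}H(\xi^2)$ is bounded on $\operatorname{Im}\xi\le2$. For $\xi=x-iy$ with $y\ge0$, the Poisson inequality gives
$$\log|H(\xi^2)|\le\beta(y+2)+\frac1\pi\int\frac{(y+2)\,\Omega(v)}{(x-v)^2+(y+2)^2}\,dv.$$
The right side is continuous in $\xi$, and these $\xi^2$ cover $\mathbb C$. This proves the first claim.

Fix $a>0$. On the rays $y=a|x|$, the denominator is at least a constant times $1+v^2+y^2$. The integral is thus $o(y)$ by dominated convergence. By evenness, $|H(\xi^2)|\le C_ae^{2\beta a\operatorname{Re}\xi}$ on both rays $\xi=x(1\pm ia)$, $x\ge0$. Apply Phragmén–Lindelöf to $e^{-2\beta a\xi}H(\xi^2)$ between these rays, and take $a=\eta/(2\beta)$. ∎

**Lemma A.3.** *There is $C_0$ such that $\|H\|\le C_0V(H)$ for every $H\in\mathcal B_\beta$ that is real on $\mathbb R$.*

*Proof.* Otherwise there are $H_k$ with $\|H_k\|=1$ and $\epsilon_k=V(H_k)\to0$. We have $H_k\ge-\epsilon_k$ on $[0,\infty)$ and $\int H_k\,d\rho_*=\int H_k\,d\mu\le\epsilon_k$. Consequently
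$$\int|H_k|\,d\rho_*\le3\epsilon_k,\qquad\int_{s\ge0}|H_k|\,d\mu\le3\epsilon_k+\int_{s<0}|H_k|\,d\mu .$$
It follows that $1\le6\epsilon_k+2\int_{s<0}|H_k|\,d\mu$. By Lemma A.2, a subsequence converges locally uniformly to an entire $H$. This limit satisfies $H\ge0$ on $[0,\infty)$, $\int|H|\,d\mu\le1$, and $\int_{s<0}|H|\,d\mu\ge1/2$.

Let $\Pi$ be the monic polynomial with simple roots at the odd-order zeros of $H$ in $[-1,0]$. Then $H\Pi\ge0$ on $[-1,\infty)$. With $l=\deg\Pi+1$ and $2lh=b_1-\beta$, put
$$W(s)=\Pi(s)\Big(\frac{\sin(h\sqrt s)}{h\sqrt s}\Big)^{2l}.$$
Then $W(s)=O(1/s)$ as $s\to+\infty$, and $W\in\mathcal B_{b_1-\beta}$ by Paley–Wiener. Hence
$$\int H_kW\,d\mu=\int H_kW\,d\rho_*\to0.$$
Since $W$ vanishes at infinity and $\int|H_k|\,d\mu\le1$, the left side tends to $\int HW\,d\mu$. But $HW\ge0$ on $[-1,\infty)$, and $HW>0$ wherever $-1\le s<0$ and $H(s)\ne0$. So $\int HW\,d\mu>0$, a contradiction. ∎

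**Step 2: Exponential sums are nearly band-limited.** We begin with an $L^2$ form of the finite-range inequalities for exponential sums (cf. [11]).

**Lemma A.4.** *If $g(v)=\sum_ja_je^{-\kappa_jv}$ with distinct $\kappa_j$, and $0<\omega<\min_j\kappa_j$, then*
$$\|e^{\omega v}g\|_2\le\|g\|_2\prod_j\frac{\kappa_j+\omega}{\kappa_j-\omega}.$$

*Proof.* Let $\hat g(z)=\sum_ja_j/(\kappa_j-z)$ and $B(z)=\prod_j(\kappa_j-z)/(\kappa_j+z)$. Then $B\hat g$ lies in $H^2$ of the right half-plane. We have $|B|=1$ on $\operatorname{Re}z=0$, and $|B|\ge B(\omega)$ on $\operatorname{Re}z=\omega$. Compare the norms on these two lines and apply Plancherel's theorem. ∎

**Lemma A.5.** *Fix $R\ge1$. The following holds for all small $T$. If $z_1,\dots,z_m\in[T/R,T]$ are distinct and $2\sum_jz_j\le c$, then every real sum $f(s)=\sum_ja_je^{-z_js}$ satisfies*
$$\int|f|\,d\mu\le4C_0V(f).$$

*Proof.* All constants below are independent of the $z_j$ and $a_j$. Note that $m\le cR/(2T)$. Lemma A.4 with $\omega=T/(2R)$ gives $\|f\|_{L^2(L,\infty)}\le3^me^{-\omega L}\|f\|_2$. This is at most $\|f\|_2/2$ for $L=C/T^2$ and a suitable constant $C$. Therefore
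$$\|f\|_2\le2\sqrt L\,\max_{[0,L]}|f|.\tag{1}$$

Put $g(v)=\sum_j(a_j/z_j)e^{-v/z_j}$. Both $\|g\|_2^2$ and $\|f\|_2^2$ equal $\sum_{i,j}a_ia_j/(z_i+z_j)$. Integrating the Bessel series $J_0(2\sqrt{sv})=\sum_n(-sv)^n/n!^2$ term by term gives
$$f(s)=\int_0^\infty J_0(2\sqrt{sv})\,g(v)\,dv.$$
Let $H(s)$ be the same integral over $[0,c']$. Since $J_0(y)=\frac2\pi\int_0^{\pi/2}\cos(y\cos\phi)\,d\phi$, we have $H\in\mathcal B_\beta$.

Choose $\vartheta\in(0,1)$ with $c/(1-\vartheta)<c'$, and apply Lemma A.4 to $g$ with $\omega=\vartheta/T$. The product there is
$$\prod_j\frac{1+\omega z_j}{1-\omega z_j}\le\exp\Big(\frac{2\omega\sum_jz_j}{1-\vartheta}\Big)\le e^{\omega c/(1-\vartheta)}.$$
For $s\ge-1$ we have $|J_0(2\sqrt{sv})|\le e^v$. By Cauchy–Schwarz, for some $\kappa>0$ and all small $T$,
$$\sup_{s\ge-1}|f-H|\le e^{\omega c/(1-\vartheta)-(\omega-1)c'}\|f\|_2\le e^{-\kappa/T}\|f\|_2.\tag{2}$$

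Combining (1), (2) and Lemma A.2,
$$\|f\|_2\le2\sqrt L\,\big(C_\eta e^{\eta\sqrt C/T}\|H\|+e^{-\kappa/T}\|f\|_2\big).$$
Take $\eta\sqrt C<\kappa/2$. For small $T$ this yields $\|f\|_2\le e^{\kappa/(2T)}\|H\|$, so by (2),
$$\sup_{s\ge-1}|f-H|\le e^{-\kappa/(2T)}\|H\|.$$
Hence $\int|f|\,d\mu\le2\|H\|$. Lemma A.3 gives $\|H\|\le C_0V(f)+C_0e^{-\kappa/(2T)}\|H\|$, so $\|H\|\le2C_0V(f)$ for small $T$. ∎

**Step 3: Choosing the exponents.** The next construction is a Blaschke product estimate in the tradition of Newman [12]. It is the source of the factor $\pi/2$.

**Lemma A.6.** *There are $\varepsilon\in(0,1)$, $R\ge1$ and $K'>K$ such that the following holds for all small $T$, with $T'=(1+\varepsilon)T$. There is a finite set of nodes $z_j\in[T'/R,T']$, containing $\varepsilon T$, with $2\sum_jz_j\le c$. For each $z\in[\varepsilon T,T']$, the function $(1+s)e^{-(1+s)z}$ is within $e^{-K'/T}$ of $\operatorname{span}\{e^{-z_js}\}$ in the supremum norm on $[-1,\infty)$.*

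*Proof.* The function $\ell(v)=\log\coth(v/2)$ is positive and decreasing on $(0,\infty)$, and
$$\int_0^\infty\ell=2\sum_{k\ge0}(2k+1)^{-2}=\frac{\pi^2}4.$$
Since $K<\pi c_1/2$, we can choose $\varepsilon$, $U$ and $K'$ with
$$K<K'<\frac{2c_1}{\pi(1+\varepsilon)}\int_0^U\ell .\tag{3}$$
Put $u_0=\operatorname{arcosh}((1+\varepsilon)/\varepsilon)$, $h=\pi T'/c_1$ and $m=\lceil(U+u_0)/h\rceil$. The nodes are $\varepsilon T$ together with
$$z_j=T'/\cosh u_j,\qquad u_j=(j-\tfrac12)h,\qquad1\le j\le m.$$
They lie in $[T'/R,T']$ for $R=\cosh(U+u_0+1)$. Since $\int_0^\infty\operatorname{sech}=\pi/2$, twice their sum is at most $c_1+O(T)\le c$.

By Hahn–Banach, the distance to be bounded equals $\sup|F'(z)|$. The supremum runs over $F(z)=\int e^{-(1+s)z}d\chi(s)$, where $\chi$ has total variation at most one on $[-1,\infty)$ and $F$ vanishes at the nodes. Such an $F$ factors as
$$F(z)=F_1(z)\prod_{j=1}^m\frac{z-z_j}{z+z_j},$$
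with $|F_1|\le1$ on the right half-plane. By Cauchy's estimate, each of these $m+1$ factors has derivative of modulus at most $1/z$ at real $z>0$. Thus
$$|F'(z)|\le\frac{m+1}{z}\max_i\prod_{j\ne i}\Big|\frac{z-z_j}{z+z_j}\Big|.\tag{4}$$

Write $z=T'/\cosh u$ with $0\le u\le u_0$. Then
$$\Big|\frac{z-z_j}{z+z_j}\Big|=\Big|\tanh\frac{u-u_j}2\,\tanh\frac{u+u_j}2\Big|=e^{-\ell(|u-u_j|)-\ell(|u+u_j|)}.$$
The points $\pm u_j$ include all points of a progression of step $h$ that lie within distance $U$ of $u$. Delete the two points $\pm u_i$. On each side of $u$, the $k$th remaining point is within $(k+2)h$ of $u$, provided $(k+2)h\le U$. The product in (4) is therefore at most
$$\exp\Big(-2\sum_{k\ge3,\ kh\le U}\ell(kh)\Big)\le\exp\Big(-\frac2h\int_{3h}^U\ell\Big).$$
The prefactor in (4) is $O(T^{-2})$, so (3) completes the proof. ∎

**Step 4: Duality.** For real $a\in C[0,T]$ with $\int|a|\le1$, define
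$$\psi_a(s)=\int_0^Ta(z)(1+s)e^{-(1+s)z}\,dz.$$
This function is continuous on $[-1,\infty]$, with $\psi_a(\infty)=a(0)$. Put $f=\psi_a-\min_{[0,\infty]}\psi_a$. We claim that, for small $T$ and all such $a$,
$$\int f\,d\mu\ge-e^{-K/T}.\tag{5}$$

Assume that $\int f\,d\mu<0$, and let $\tilde f(s)=e^{-\varepsilon Ts}f(s)$. This is a multiple of $e^{-\varepsilon Ts}$ plus
$$e^{\varepsilon T}\int_0^Ta(z)(1+s)e^{-(1+s)(z+\varepsilon T)}\,dz.$$
By Lemma A.6, $\tilde f$ is uniformly within $\delta=2e^{-K'/T}$ of the span of the $e^{-z_js}$. Lemma A.5, applied with $T'$ in place of $T$, gives
$$\int|\tilde f|\,d\mu\le\delta+4C_0\big(V(\tilde f)+\delta\big).$$

On $[0,\infty)$ we have $0\le\tilde f\le f$. On $[-1,0)$ we have $|f|\le|\tilde f|$ and $|\tilde f-f|\le T|\tilde f|$. Since $\int f\,d\mu<0$, these facts give $V(\tilde f)\le T\int|\tilde f|\,d\mu$. For small $T$, therefore, $\int|\tilde f|\,d\mu\le2(1+4C_0)\delta$. Finally,
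$$\int f\,d\mu\ge-\int_{s<0}|f|\,d\mu\ge-2(1+4C_0)\delta.$$
This proves (5), because $K'>K$.

Inequality (5) says that
$$\sup_a\min_\rho\int\psi_a\,d(\rho-\mu)\le e^{-K/T},$$
where $\rho$ ranges over the compact convex set of probability measures on $[0,\infty]$. The objective is affine in each argument and continuous in $\rho$, and the set of $a$ is convex. Under these conditions the supremum and minimum can be exchanged [13]. So a single $\rho$ satisfies
$$\Big|\rho(\{\infty\})\,a(0)+\int_0^Ta\,(p_\rho-p_\mu)\Big|\le e^{-K/T}\int_0^T|a|\qquad\text{for all }a\in C[0,T].$$
This forces $\rho(\{\infty\})=0$ and, by continuity, $|p_\rho-p_\mu|\le e^{-K/T}$ on $(0,T]$. ∎

### A.3 Proof of Thm. 3.3: No test can stop earlier

We first record a two-point bound. Suppose that $\Lambda(t)\le T\le1$, and that each cell has a harmless $\rho_x$ with $|p_{\mu_x}-p_{\rho_x}|\le\epsilon$ on $(0,T]$. Let $Q$ be the population obtained by replacing each $\mu_x$ with $\rho_x$.

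Generate the event times on the $z$ scale, and map them to $Y_i$ by the generalized inverse of $\Lambda$. The data at time $t$ are then a function of the $(X_i,D_i)$ and these $N$ times censored at $T$. Since $p_{\mu_x}$ and $S_{\mu_x}$ are decreasing, the squared Hellinger distance for one participant is at most
$$\max_x\Big(\frac{T\epsilon^2}{p_{\mu_x}(1)}+\frac{T^2\epsilon^2}{S_{\mu_x}(1)}\Big).$$
Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. As $Q$ is harmless,
$$P(\sigma<t)\le\alpha+C\epsilon\sqrt{NT}.\tag{6}$$
Here $C$ depends only on lower bounds for the $p_{\mu_x}(1)$ and $S_{\mu_x}(1)$.

Now choose $\gamma<\gamma'<2K<\pi b(P)^2/4$. Put $t=\gamma/(\lambda\log N)$ and $T=\gamma'/\log N$, so that $\Lambda(t)\le T$ for large $N$. In harmless cells take $\rho_x=\mu_x$. In the other cells use Thm. 3.2(i). Then $\epsilon=N^{-K/\gamma'}=o(N^{-1/2})$, and (6) gives the result. ∎

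### A.4 Proof of Thm. 3.4: The band test is valid and attains the bound

**Level.** Condition on all $(X_i,D_i)$. By [14], the probability that $\hat S_{x,d,n}$ differs anywhere from the true curve by more than $r_n$ is at most
$$2e^{-2nr_n^2}=\frac{\alpha}{2|\mathcal X|\,n(n+1)}.$$
These bounds sum to at most $\alpha$. If the population is harmless and no such deviation occurs, then $Z_t\le1$ for all $t$.

**Stopping time.** Choose a cell $x$ with $b(\mu_x)=b(P)$, and write $\mu=\mu_x$. Take $\gamma>\gamma_1>\gamma_2>\gamma_3>2K>\pi b(P)^2/4$. Put
$$t=\frac{\gamma_1}{\lambda\log N},\qquad y_N=\frac{\gamma_2}{\lambda\log N},\qquad T=\frac{\gamma_3}{\log N},\qquad n=\Big\lfloor\frac N{\log^2N}\Big\rfloor.$$
Then $r=r_n=N^{-1/2+o(1)}$. At least a constant times $N/\log N$ participants enter by time $t-y_N$. With probability tending to one, both arms of cell $x$ contain $n$ of them, and both curves $\hat S_{x,d,n}$ are within $r$ of the truth.

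Suppose that this event holds and that $Z_t\le1$. Then some harmless population has both cell-$x$ curves within $3r$ of the true curves on $[0,y_N]$. Call its baseline $\tilde\Lambda$ and its cell-$x$ effect law $\rho$.

For large $N$, the control curves give $|\tilde\Lambda-\Lambda|\le4r$ on $[0,y_N]$. In particular, $\tilde\Lambda(y_N)\ge T$. By continuity, each $z\in[T^2,T]$ equals $\tilde\Lambda(y)$ for some $y\le y_N$, and then $\Lambda(y)\ge T^2/2$. Since $p_\mu(v)\le1/v$,
$$|S_\rho(z)-S_\mu(z)|\le3r+|S_\mu(\Lambda(y))-S_\mu(z)|\le3r+8r/T^2=N^{-1/2+o(1)}.$$
For large $N$ this is below $N^{-K/\gamma_3}=e^{-K/T}$, contradicting Thm. 3.2(ii). Hence $Z_t>1$, and $\sigma^*\le t<\gamma/(\lambda\log N)$. ∎

### A.5 Proof of Thm. 3.5: The worst case has a closed form

Let $k=\sqrt\Delta$, and define $b_*>0$ by $\cosh(kb_*)=2/q-1$. Equivalently, $\tanh^2(kb_*/2)=1-q$, so $\Gamma=\pi b_*^2/4$.

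**(a)** Any sub-probability measure on $[-1,\infty)$ with mass at least $q$ on $[-1,-\Delta]$ satisfies
$$\varphi_\mu(u)\ge q\cosh(ku)-(1-q)>1\qquad\text{for }u>b_*.\tag{7}$$
Hence $b(P)\le b_*$ on $\mathcal P(q,\Delta)$.

For equality, expand $\cosh(ku)$ in its absolutely convergent Fourier series on $[-b_*,b_*]$:
$$\cosh(ku)=\sum_{j\ge0}(-1)^jw_j\cos\frac{j\pi u}{b_*},$$
where
$$w_0=\frac{\sinh(kb_*)}{kb_*},\qquad w_j=\frac{2kb_*\sinh(kb_*)}{k^2b_*^2+j^2\pi^2}\quad(j\ge1).$$
Evaluating at $u=0$ and $u=b_*$ shows that the even-indexed $w_j$ sum to $1/q$ and the odd-indexed ones to $1/q-1$. With $s_j=(j\pi/b_*)^2$, the measures
$$\mu_*=q\delta_{-\Delta}+q\sum_{j\text{ odd}}w_j\delta_{s_j}\qquad\text{and}\qquad q\sum_{j\text{ even}}w_j\delta_{s_j}$$
are therefore probability laws. Their cosine transforms agree on $[0,b_*]$, and the second law is harmless. So $b(\mu_*)=b_*$. Use $\mu_*$ in every cell.

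**(b)** The proof in App. A.4 is uniform once Thm. 3.2(ii) holds uniformly over all $\mu$ with $\mu(s\le-\Delta)\ge q$, for each $K>\Gamma/2$. Suppose it did not. Lemma A.1 would then give vague limits with $\varphi_\mu=\varphi_\rho\le1$ on an interval extending beyond $b_*$. The limit $\mu$ keeps mass at least $q$ on the compact set $[-1,-\Delta]$. This contradicts (7).

**(c)** Choose $\gamma<\gamma'<2K<2K'<\Gamma$, and $\varepsilon>0$ with $K'/(1+\varepsilon)>K$. Let $T=\gamma'/\log N$. Thm. 3.2(i) gives a harmless $\rho$ with
$$|p_{\mu_*}-p_\rho|\le e^{-K'/((1+\varepsilon)T)}\qquad\text{on }(0,(1+\varepsilon)T].$$
We modify both laws in three steps, writing $\theta=1+s$.

1. Multiply each law by $e^{-\theta\varepsilon T}$ and renormalize. Each density becomes $p(z+\varepsilon T)/S(\varepsilon T)$. The two normalizers tend to one and differ by at most the displayed bound, and $p(z+\varepsilon T)\le1/(\varepsilon T)$. So the new densities differ by $O(e^{-K/T})$ on $(0,T]$. The mass at $-\Delta$, the lowest point of the support of $\mu_*$, does not decrease.

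2. Move all mass with $\theta>L=C/T^2$ to $\theta=1$, where $\varepsilon C>K$. Each density changes by $O(\sup_{\theta\ge L}\theta e^{-\theta\varepsilon T})=O(e^{-K/T})$.

3. Let $J=\lceil\max(e^2C,2K)/T\rceil$. By Carathéodory's theorem, we can replace the part of each law on $1\le\theta\le L$ by at most $J+1$ atoms with the same mass and the same first $J$ moments. By Taylor's theorem, each density changes on $(0,T]$ by at most $2L(eLT/J)^J=O(e^{-K/T})$.

The resulting laws have $O(\log N)$ atoms and hazard ratios $O(\log^2N)$. Use them in every cell and apply (6) with $\epsilon=O(N^{-K/\gamma'})$. The constant in (6) stays bounded because of the atom at $-\Delta$. ∎

### A.6 Proof of Prop. 4.1: Log-normal benefits are nearly worst case

Let $k=\sqrt\Delta$. By App. A.5, $b(\mu)\le b_*\le\log(4/q)/k$.

For the lower bound, let $W(\xi)=|\xi|\,w(\xi^2)$, and write $\|F\|_W^2=\int_{\mathbb R}|F|^2W$. Given $u_j\in[0,\beta]$ and $a_j\in\mathbb C$, put $F(\xi)=\sum_ja_je^{iu_j\xi}$. Then
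$$\sum_{j,l}a_j\bar a_l\,\varphi_\mu(u_j-u_l)=(1-q)\|F\|_W^2+q\operatorname{Re}\big[F(ik)\overline{F(-ik)}\big].$$
By assumption, $W=|O|^2$ for a zero-free $O\in H^2$ of the upper half-plane. Since $FO\in H^2$, we have $|F(ik)|\le C\|F\|_W$, where $C$ depends only on $w$ and $k$. The same bound for $\sum_j\bar a_je^{i(\beta-u_j)\xi}$ gives $|F(-ik)|\le Ce^{\beta k}\|F\|_W$.

The quadratic form is thus nonnegative whenever $qC^2e^{\beta k}\le1-q$. By Krein's theorem, $b(\mu)\ge(\log(1/q)-O(1))/k$. ∎

### A.7 Proof of Prop. 4.2: Two latent groups already delay stopping

If compactly supported laws $\mu$ and $\rho$ share their first $J$ moments, then $p_\mu(z)-p_\rho(z)=O(z^J)$. If every cell has such a harmless partner, (6) gives the desired conclusion for $t_N=o(N^{-1/(2J+1)})$.

For the first claim, let $m_1>0$ and $m_2\ge m_1^2$ be the first two moments of $\mu_x$. Put mass $m_1^2/m_2$ at $m_2/m_1$ and the rest at zero. This harmless law matches $J=2$ moments.

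For the second claim, use in every cell the law
$$q\delta_{-\Delta}+\frac{1-q}{M-1}\sum_{j=1}^{M-1}\delta_{jL}.$$
As $L\to\infty$, the first $2M-2$ moments of $s/L$ converge to those of a law with support $\{0,1,\dots,M-1\}$. This limit lies in the interior of the convex hull of $\{(v,\dots,v^{2M-2}):v\ge0\}$. Otherwise, a supporting hyperplane would give a nonzero polynomial of degree at most $2M-2$ that is nonnegative on $[0,\infty)$ and vanishes on this support. It would have a root at zero and $M-1$ double roots, which is impossible. For a large fixed $L$, a finitely supported harmless law therefore matches $J=2M-2$ moments. ∎
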